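# Additive constants and time-uniform propagation of chaos for Moran approximations of Feynman–Kac formulae

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adding a constant $c\ge0$ to the potential leaves a normalized Feynman–Kac flow unchanged, and only adds neutral resampling to its Moran particle approximation. Call $c$ stable if the $n^2/N$ estimate of Del Moral and Miclo for tensorized empirical measures holds uniformly in time. We prove that the possible sets of stable constants are exactly the $F_\sigma$ subsets of $[0,\infty)$. Each is realized by a time-inhomogeneous chain on a countable space, with a bounded potential of minimum zero. In this example, for every unstable $c$ and every large $N$, the total variation error tends almost surely to its maximal value. Thus the smallest potential can fail while all larger ones succeed, and the stable constants can be exactly the rational ones. Outside the closure of the stable set, failure occurs with high probability by time $O(N^2\log^3N)$. Conversely, if a bounded potential has one positive stable constant, then every constant gives a mean square error $O((1+t)^{3/2}/N)$.

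## 1 Introduction

This article studies how the long time accuracy of a Moran particle system depends on a parameter that its limit does not see.

Given a Markov process $X$ with initial law $\eta_0$ and a potential $U\ge0$, the quantities to be approximated are

$$\eta_t(\varphi)=\frac{\mathbb E\big[\varphi(X_t)\exp\int_0^tU_s(X_s)\,ds\big]}{\mathbb E\big[\exp\int_0^tU_s(X_s)\,ds\big]}.\tag{1}$$

In the scheme of Del Moral and Miclo [5, 6], $N$ particles move as independent copies of $X$, and particle $i$ jumps onto particle $j$ at rate $U_t(\xi^j_t)/N$. Let $\eta^N_t$ be their empirical measure. The central estimate of [6], Theorem 3.1 there, gives

$$\big\|\mathbb E[\eta^N_{t_1}\otimes\cdots\otimes\eta^N_{t_n}]-\eta_{t_1}\otimes\cdots\otimes\eta_{t_n}\big\|_{\rm tv}\le K\frac{n^2}{N}\tag{2}$$

for $t_1,\dots,t_n\le T$, with $K$ exponential in $T\sup U$. Strong propagation of chaos is deduced from it, and the authors ask whether the dependence on $T$ can be improved.

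They also observe, in their Section 5, that (1) is unchanged when $U$ is replaced by $U+c$. They recommend the smallest admissible potential, which minimizes both their bounds and the number of selections. It also minimizes the asymptotic variance at every fixed time, see (5) below. One may therefore expect that a time-uniform bound for $U+c$ implies one for $U$.

We show that there is no implication of this kind. Call the shift $c$ *stable* if, for the potential $U+c$, the constant in (2) can be taken independent of $T$. By continuity in $c$, the stable shifts form a countable union of closed sets. Our main result, Theorem 4.1, says that every such set $F$ occurs, for a time-inhomogeneous model with bounded potential on a countable space. In that model the failure for $c\notin F$ is complete: for each large $N$, all the particles end in a state whose true probability tends to zero. With $F=(0,\infty)$, the recommended potential is the only one that fails. With $F=\mathbb Q\cap[0,\infty)$, the scheme converges uniformly in time exactly when $c$ is rational.

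Time-uniform estimates go back to Del Moral and Guionnet [4]. For Moran type systems, bounds of order $1/N$ on the bias and on the mean square error were obtained by Rousset [9], by Angeli, Grosskinsky and Johansen [1], and by Cloez and Corujo [2], who also compare the asymptotic variances of different selection rates. Their stability hypotheses bear on the normalized semigroup, and so do not distinguish between shifts. A recent approach through Lyapunov conditions, in discrete time, is [11]. In another direction, Koskela, Jenkins, Johansen and Spanò [8] noticed that a noisier resampling scheme can produce fewer coalescences. We know of no earlier example in which time-uniform convergence itself depends on the shift.

The idea of the construction is that the particles can measure $c$. From time to time, a family of negligible true mass takes over the population by neutral drift. It then undergoes a series of selective sweeps and records their outcomes in its state. Fixation probabilities depend on $c$, and a suitable comparison between them eliminates $N$ exactly. According to the value it has measured, the family returns to the correct state or enters a trap. This last step is a test in the spirit of Cover [3] and of Dembo and Peres [7], where $F_\sigma$ sets appear for a similar reason.

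Section 2 collects the tools, mainly the tensorized martingales of [6]. Section 3 shows what remains true of the expected comparison: if $U$ is bounded and some positive shift is stable, then all shifts are accurate up to times $o(N^{2/3})$. Section 4 contains the construction.

## 2 The setting

### 2.1 The shifted systems

We work in the measurable framework of [6, Section 2], on a state space $E$. Put $W=U+c$. In the system with shift $c$, the particles start independently with law $\eta_0$, and particle $i$ jumps onto particle $j$ at rate $W_t(\xi^j_t)/N$. We write $\|\varphi\|$ for the supremum norm and $\|\mu\|_{\rm tv}=\sup_{\|\varphi\|\le1}|\mu(\varphi)|$.

The shift $c$ is **stable** if there is a $K$ such that (2) holds for all $N,n\ge1$ and all $t_1,\dots,t_n\ge0$. Comparing sampling with and without replacement, the law of $(\xi^1_t,\dots,\xi^n_t)$ is then within $(K+1)n^2/N$ of $\eta_t^{\otimes n}$, for all $t$ and $n\le N$.

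### 2.2 Tensorized martingales

Let $V_t=U_t-\lambda_t$, where $\lambda$ is a locally bounded measurable function of time, to be chosen. Set

$$Q_{s,t}\varphi(x)=\mathbb E_{s,x}\Big[\varphi(X_t)e^{\int_s^tV_r(X_r)dr}\Big],\qquad Z_t=\exp\int_0^t\eta^N_s(V_s)\,ds.$$

Let $\eta^{\odot n}_s=N^{-n}\sum\delta_{(\xi_s^{i_1},\dots,\xi_s^{i_n})}$, where the sum runs over distinct indices. For a bounded $\Psi$ on $E^n$, put

$$l_s\Psi(y)=\frac1N\sum_{1\le i\ne j\le n}W_s(y_j)\big(\Psi(y^{i,j})-\Psi(y)\big),$$

where $y^{i,j}$ is $y$ with $y_i$ replaced by $y_j$. We use the following fact from [6] (Lemmas 2.1, 3.2 and 3.3, combined as in Proposition 3.4 there). If $\Psi_s=Q_{s,t}^{\otimes n}\Psi$, then from any initial configuration

$$Z_s^n\eta_s^{\odot n}(\Psi_s)-\int_0^sZ_r^n\eta_r^{\odot n}(l_r\Psi_r)\,dr,\qquad 0\le s\le t,\tag{3}$$

is a martingale. The choice of $\lambda$ only multiplies this process by a constant.

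For bounded $\varphi$, write

$$f_s=Q_{s,t}\varphi,\qquad M_s=Z_s\eta_s^N(f_s),\qquad A_s=\eta^N_s(W_sf_s^2)-\eta^N_s(W_sf_s)\,\eta^N_s(f_s).$$

The case $n=1$ says that $M$ is a martingale.

**Lemma 2.1** *For any stopping time $\sigma\le t$ with finitely many values,*

$$N\operatorname{Var}(M_\sigma)=\mathbb E\big[Z_\sigma^2\eta^N_\sigma(f_\sigma^2)\big]+2\,\mathbb E\int_0^\sigma Z_s^2A_s\,ds-R.\tag{4}$$

*Here $R=\eta_0(f_0)^2$ for independent initial particles of law $\eta_0$, and $R=\eta_0^N(f_0^2)$ for a deterministic initial configuration.*

**Proof:** We have

$$M_s^2=Z_s^2\eta_s^{\odot2}(f_s^{\otimes2})+\frac1NZ_s^2\eta^N_s(f_s^2),\qquad \eta_s^{\odot2}(l_sf_s^{\otimes2})=\frac2NA_s.$$

Apply optional stopping to (3) with $n=2$. ∎

### 2.3 Competition between two classes

Suppose that during some time interval the particles form two classes, which the motion $X$ preserves, and on which $W$ takes constant values $\alpha$ and $\beta$. The size $m$ of the first class is then a birth and death chain. It increases at rate $\alpha m(N-m)/N$ and decreases at rate $\beta m(N-m)/N$.

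**Lemma 2.2** *Let $\alpha\ge\beta+1$. Started from $m$, this chain is absorbed at $N$ with probability*

$$\frac{1-(\beta/\alpha)^m}{1-(\beta/\alpha)^N},$$

*with the convention $0^0=1$. There is an absolute $\kappa>0$ such that, if $k\ge3$ and $N\le4^k$, it is absorbed at $0$ or $N$ before time $k^3$ with probability at least $1-e^{-\kappa k^2}$.*

**Proof:** The first claim is the gambler's ruin formula. The embedded walk visits each site at most $(\alpha+\beta)/(\alpha-\beta)$ times on average. From any starting point, the mean absorption time is therefore at most

$$\sum_{m=1}^{N-1}\frac{N}{m(N-m)}\le2+2\log N.$$

So each interval of length $4+4\log N\le7k$ brings absorption with conditional probability at least $1/2$. ∎

## 3 Comparison of shifts over polynomial horizons

The aim of this section is to prove that one positive stable shift rules out exponential growth of the error for all the others.

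**Theorem 3.1** *Assume that $0\le U\le u$ and that some shift $c_0>0$ is stable. For every $c\ge0$ there is a constant $C$ such that the system with shift $c$ satisfies*

$$\mathbb E\big[(\eta^N_t(\varphi)-\eta_t(\varphi))^2\big]\le C\,\frac{(1+t)^{3/2}}{N}\,\|\varphi\|^2$$

*for all $N\ge1$, $t\ge0$ and bounded measurable $\varphi$.*

In this section we take $\lambda_t=\eta_t(U_t)$. Then $|V|\le u$, $\eta_sQ_{s,t}=\eta_t$ and $\mathbb E[Z_t\eta_t^N]=\eta_t$. The comparison goes through a quantity that does not depend on the shift:

$$J_t(\varphi)=\eta_t(\varphi^2)+\int_0^t\eta_s\big((Q_{s,t}\varphi)^2\big)\,ds.$$

### 3.1 Consequences of stability

**Lemma 3.2** *Under the hypotheses of Theorem 3.1, there is a $C$ such that, for all $t$, we have $J_t(1)\le C(1+t)$, and $J_t(\varphi)\le C\|\varphi\|^2$ whenever $\eta_t(\varphi)=0$.*

**Proof:** We fix $t$ and let $N\to\infty$. The error terms below are uniform over bounded ranges of times and of norms of test functions. Applying (3) twice gives

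$$\mathbb E[Z_t^n\eta_t^{\odot n}(\Psi)]=\frac{N!}{(N-n)!\,N^n}\Big(\eta_t^{\otimes n}(\Psi)+\int_0^t\eta_s^{\otimes n}(l_s\Psi_s)\,ds\Big)+O(N^{-2}).$$

Let $\eta_t(\varphi)=0$, so that $\eta_s(f_s)=0$ for all $s\le t$. For $\Psi=\varphi^{\otimes4}$ both terms in the bracket vanish, because each summand of $l_s$ leaves a centered factor untouched. For $\Psi=\varphi^2\otimes\varphi\otimes\varphi$ the bracket is $O(1/N)$. Since

$$\eta_t^N(\varphi)^4=\eta_t^{\odot4}(\varphi^{\otimes4})+\frac6N\,\eta_t^{\odot3}(\varphi^2\otimes\varphi\otimes\varphi)+O(N^{-2}),$$

we want to multiply by $Z_t^4$ and take expectations. The middle term then carries one more factor $Z_t$ than (3) provides, so we treat it differently. We have $\eta_t^{\odot3}(\varphi^2\otimes\varphi\otimes\varphi)=\eta^N_t(\varphi^2)\eta^N_t(\varphi)^2+O(1/N)$, the variable $Z_t$ is bounded, and $\mathbb E M_t^2=O(1/N)$ by (4). The middle term thus contributes $O(N^{-2})$, and

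$$\mathbb EM_t^4=O(N^{-2}).$$

As $Z_t-1=\int_0^tZ_s\eta^N_s(V_s)\,ds$ and $\eta_s(V_s)=0$, we also get $\mathbb E(Z_t-1)^4=O(N^{-2})$.

Hence $Z_s\to1$ and $\eta_s^N(\psi)\to\eta_s(\psi)$ in probability for every bounded $\psi$, and $NM_t^2$ is uniformly integrable. Passing to the limit in (4), we recover the classical formula, valid for any shift $c$:

$$\lim_{N\to\infty}N\,\mathbb E[\eta^N_t(\varphi)^2]=\eta_t(\varphi^2)+2\int_0^t\eta_s\big((U_s+c)f_s^2\big)\,ds.\tag{5}$$

For $c=c_0$, estimate (2) with $n=2$ bounds the left side by $4K\|\varphi\|^2$. This proves the claim on $J_t(\varphi)$.

Still with the shift $c_0$, estimate (2) with $n=1$ gives

$$\mathbb E[Z_t-1-\log Z_t]=-\int_0^t\mathbb E[\eta_s^N(V_s)]\,ds\le\frac{Kut}N.$$

The left side equals $\frac12\operatorname{Var}(Z_t)+O(N^{-3/2})$. On the other hand, with $h_s=Q_{s,t}1$, identity (4) gives

$$\lim_{N\to\infty}N\operatorname{Var}(Z_t)=2\int_0^t\eta_s\big(W_sh_s(h_s-1)\big)\,ds\ge2c_0\int_0^t\eta_s(h_s^2)\,ds-2(u+c_0)t.$$

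The claim on $J_t(1)$ follows. ∎

### 3.2 Proof of Theorem 3.1

Consider the system with shift $c$, and let $\tau$ be the first integer $j$ with $|Z_j-1|>1/2$. On $[0,\tau]$ we have $\frac12e^{-u}\le Z\le\frac32e^u$. Moreover $|A_s|\le2(u+c)\eta^N_s(f_s^2)$.

We apply (4) with $\sigma=t\wedge\tau$. In each term we bound one factor $Z$ by a constant and use $\mathbb E[Z_s\eta^N_s]=\eta_s$. This yields

$$N\operatorname{Var}(M_{t\wedge\tau})\le C\Big(J_t(\varphi)+\sum_{j\in\mathbb N,\ j<t}\eta_j(f_j^2)\Big).$$

By the Cauchy–Schwarz inequality, $\eta_j(f_j^2)\le e^u\eta_s(f_s^2)$ for $j\le s\le(j+1)\wedge t$. The sum is thus at most $e^uJ_t(\varphi)$. So, for every bounded $\varphi$,

$$\mathbb E\big[(Z_t\eta^N_t(\varphi)-\eta_t(\varphi))^2;\ t\le\tau\big]\le\frac CN J_t(\varphi).\tag{6}$$

Using (6) at time $s$ for the functions $1$ and $V_s$, and then Lemma 3.2, we obtain

$$\begin{aligned}\mathbb P[\tau\le t]&\le4\,\mathbb E(Z_{t\wedge\tau}-1)^2=8\int_0^t\mathbb E\big[(Z_s-1)Z_s\eta_s^N(V_s);\ s\le\tau\big]\,ds\\&\le\frac CN\int_0^t\sqrt{J_s(1)J_s(V_s)}\,ds\le C\,\frac{(1+t)^{3/2}}N.\end{aligned}$$

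On $\{t\le\tau\}$, we conclude with (6) applied to $\varphi-\eta_t(\varphi)$, Lemma 3.2 and the lower bound on $Z_t$. On the complement, the squared error is at most $4\|\varphi\|^2$. ∎

## 4 Prescribing the stable shifts

We now come to the main result.

**Theorem 4.1** *For every model, the set of stable shifts is an $F_\sigma$ subset of $[0,\infty)$.*

*Conversely, let $F\subset[0,\infty)$ be an $F_\sigma$ set. There are a time-inhomogeneous Markov chain on a countable space, two states $o$ and $\dagger$, and a potential with values in $\{0,1,2,3\}$, such that $U_t(\dagger)=0$ for all $t$, $\eta_t(o)\to1$ as $t\to\infty$, and the following hold.*

*(i) Every $c\in F$ is stable.*

*(ii) If $c\notin F$, then for every sufficiently large $N$, almost surely, all the particles are at $\dagger$ from some time on. In particular $\|\eta^N_t-\eta_t\|_{\rm tv}\to2$ as $t\to\infty$, and $c$ is not stable.*

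*(iii) If $c$ is not in the closure of $F$, then for every sufficiently large $N$ this absorption occurs before time $CN^2\log^3N$, with probability at least $1-2N^{-1/3}$.*

In this section, the positive constants $C$ and $\kappa$ and the thresholds on $N$ may depend on $c$ and $F$. They never depend on $N$, on time, or on the scale $k$ introduced below.

### 4.1 The model

The state space consists of $o$, $\dagger$ and all finite words in the letters $0$ and $1$. We take $\eta_0=\delta_o$. The state $\dagger$ is absorbing, and at all times

$$U_t(o)=3,\qquad U_t(\dagger)=0.$$

Time is cut into *episodes*. For $k=3,4,\dots$ in turn, there are $k2^k$ episodes of *scale* $k$. With time counted from its beginning, such an episode runs as follows.

1. **Neutral phase.** At time $1$, the state $o$ jumps to the empty word with probability $2^{-k}$. Words have potential $3$ until time $1+2^k$. The neutral phase is the interval $[1,1+2^k)$.

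2. **Pause.** During the next $k^3$ time units, words have potential $0$.

3. **Rounds.** For each $a\in\{1,2\}$ and each integer $0\le i\le3k^3$ there are $k^6$ rounds of type $(a,i)$. They are run in a fixed order, and each lasts $k^3$ time units. At the beginning of such a round a word receives one more letter, which is $1$ with probability $p_i=2^{-i/k^2}$. During the round, a word has potential $a$ if it ends with $1$, and $0$ otherwise.

4. **Verdict.** At the end of the last round, a word jumps to $o$ if it is accepted, and to $\dagger$ otherwise.

There are no other transitions. All jumps occur at integer times, so the chain fits the framework of [6] (Remark 2.2 j there). The length $\Lambda_k$ of the episode satisfies $2^k\le\Lambda_k\le C2^k$.

It remains to define acceptance. For a word with one letter per round, let $\widehat w_a(i)$ be the frequency of the letter $1$ among the rounds of type $(a,i)$. Put

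$$I_a=\min\Big\{i:\ k^2\le i\le3k^3,\ \ \widehat w_a(i-k^2)\ge\tfrac32\,\widehat w_a(i)\Big\},\qquad\widehat g=2^{(I_2-I_1)/k^2}.$$

Words for which $\widehat g$ is undefined are rejected. We shall see that $\widehat g$ estimates

$$g(c)=\frac{2(1+c)}{2+c}.$$

The map $g$ is a homeomorphism from $[0,\infty)$ onto $[1,2)$, so $g(F)$ is the union of an increasing sequence of compact sets $H_m$. A word is **accepted** if both of the following hold:

- $\operatorname{dist}(\widehat g,H_m)<2/k$ for some $m$;
- $\operatorname{dist}(\widehat g,H_m)\notin[2/k,5/k]$ for every $m$.

Given $c$, call the scale $k$ *accepting* if all words with $|\widehat g-g(c)|\le1/k$ are accepted, and *rejecting* if they are all rejected.

**Lemma 4.2** *If $c\in F$, all large scales are accepting. If $c\notin F$, infinitely many scales are rejecting. If $c\notin\overline F$, all large scales are rejecting.*

**Proof:** Let $\delta_m=\operatorname{dist}(g(c),H_m)$, a nonincreasing sequence.

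If $c\in F$, only finitely many $\delta_m$ are nonzero. The scale $k$ is accepting as soon as they all exceed $6/k$.

If $c\notin\overline F$, then $\inf_m\delta_m>0$. The first condition for acceptance fails as soon as $3/k\le\inf_m\delta_m$.

If $c\in\overline F\setminus F$, then $0<\delta_m\to0$. For large $m$ and $k=\lceil3/\delta_m\rceil$ we have $\delta_m\in[3/k,4/k]$, so the second condition fails. ∎

### 4.2 Measuring the shift

The next lemma is the core of the construction. It must hold for fixed $N$ and arbitrarily large $k$, so the estimator cannot have a systematic error depending on $N$, however small.

**Lemma 4.3** *Let $N$ be sufficiently large and $4^k\ge N$. Suppose that at the beginning of the pause of an episode of scale $k$, each particle is at $o$ or at the empty word. Then, with conditional probability at least $1-e^{-\kappa k^2}$, one of the following holds just before the verdict:*

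- *all the particles are at $o$;*
- *all the particles carry the same word, and it satisfies $|\widehat g-g(c)|\le1/k$.*

**Proof:** Note that $k$ is large when $N$ is. By Lemma 2.2, outside an event of probability $e^{-\kappa k^2}$, the pause ends with all the particles at $o$ or all at the empty word. Only the second case needs study.

Suppose that all the particles carry the same word before a round of type $(a,i)$. The number of those receiving the letter $1$ is binomial with parameters $(N,p_i)$. It then evolves as in Lemma 2.2, with $\alpha=a+c$ and $\beta=c$. Put $\pi_a=a/(a+c)$. If this chain were run until absorption, it would reach $N$ with probability

$$w_a(i)=\frac{1-(1-p_i\pi_a)^N}{1-(1-\pi_a)^N}.$$

Construct the successive rounds from independent chains of this kind, for as long as each is absorbed before its round ends. There are $O(k^9)$ rounds. We apply Lemma 2.2 to each of them, and Hoeffding's inequality to the $k^6$ independent outcomes of each type. After decreasing $\kappa$, we find that with probability at least $1-e^{-\kappa k^2}$ the particles end with a common word, which satisfies

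$$|\widehat w_a(i)-w_a(i)|\le k^{-2}\qquad\text{for all }a,i.\tag{7}$$

We now show that (7) implies $|\widehat g-g(c)|\le1/k$. Set $v_{a,i}=Np_i\pi_a$. Since $p_{i-k^2}=2p_i$, we have for $i\ge k^2$

$$\frac{w_a(i-k^2)}{w_a(i)}=\rho_N(v_{a,i}),\qquad\text{where}\quad\rho_N(v)=\frac{1-(1-2v/N)^N}{1-(1-v/N)^N},\quad0<v\le N/2.$$

The function $\rho_N$ depends neither on $a$ nor on $c$. As $N\to\infty$ it converges to $1+e^{-v}$ in $C^1([1/4,2])$. So for large $N$ we have $\rho_N'\le-1/10$ on $[1/4,2]$, and $\rho_N(v_N)=3/2$ for some $v_N\in[0.6,0.8]$. For $v\ge2$ we have $\rho_N(v)\le(1-e^{-2})^{-1}<1.2$.

As $i$ runs from $k^2$ to $3k^3$, the numbers $v_{a,i}$ decrease geometrically with ratio $2^{-1/k^2}$. They start from $N\pi_a/2\ge2$ and end at a value at most $N8^{-k}<1/4$. As long as $v_{a,i}\ge1/4$, we have $w_a(i)\ge1-e^{-1/4}$, so (7) gives

$$\frac{\widehat w_a(i-k^2)}{\widehat w_a(i)}=\rho_N(v_{a,i})+O(k^{-2}).$$

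This ratio is therefore below $3/2$ when $v_{a,i}\ge v_N+Ck^{-2}$, and above $3/2$ when $1/4\le v_{a,i}\le v_N-Ck^{-2}$. Hence $I_a$ is defined and $v_{a,I_a}=v_N+O(k^{-2})$, for both values of $a$. The unknown $v_N$ cancels:

$$\widehat g=\frac{p_{I_1}}{p_{I_2}}=\frac{\pi_2}{\pi_1}\cdot\frac{v_{1,I_1}}{v_{2,I_2}}=g(c)+O(k^{-2}).$$

The error is at most $1/k$ for large $k$. ∎

### 4.3 Estimates over one episode

The results of this subsection hold for every shift. We consider an episode of scale $k$, with time counted from its beginning. It starts from a configuration with empirical measure

$$\mu_x=(1-x)\delta_o+x\delta_\dagger,\qquad0\le x\le1/2.$$

We now take $\lambda=3$, so that $V\le0$, $Z\le1$ and $Q_{s,t}1\le1$. Put

$$\gamma_t=\mu_xQ_{0,t},\qquad\gamma_t^N=Z_t\eta^N_t,\qquad\Phi_t(x)=\frac{\gamma_t}{\gamma_t(1)}.$$

Throughout the episode,

$$1\ge\gamma_t(1)\ge\gamma_t(o)\ge(1-x)(1-2^{-k})\ge7/16.\tag{8}$$

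Since $\gamma_t$ is affine in $x$, the first two derivatives of $\Phi_t$ on $[0,1/2]$ are bounded in total variation by an absolute constant.

At the end of the episode we have $\Phi_{\Lambda_k}(x)=\mu_{\phi_k(x)}$, where

$$\phi_k(x)=\frac{x\theta+(1-x)q'}{x\theta+(1-x)q}.$$

Here $\theta=e^{-3\Lambda_k}$, $q=Q_{0,\Lambda_k}1(o)\in[7/8,1]$ and $q'=Q_{0,\Lambda_k}\mathbf 1_\dagger(o)\le2^{-k}$. Differentiating, we get on $[0,1/2]$

$$0\le\phi_k'\le6\theta\le\tfrac12,\qquad\phi_k\le2^{1-k}.\tag{9}$$

**Lemma 4.4** *For all $N\ge1$, $k\ge3$ and $0\le t\le\Lambda_k$,*

$$\mathbb E\|\eta^N_t-\Phi_t(x)\|_{\rm tv}^2+\|\mathbb E\eta^N_t-\Phi_t(x)\|_{\rm tv}\le\frac CN.$$

**Proof:** First let $t<\Lambda_k$, and apply Lemma 2.1 to the indicator function of a state $z$. As $0\le f_s\le1$, we have $A_s\le(3+c)\,\eta^N_s(f_s)\,\eta_s^N(1-f_s)$. Using $Z\le1$, $\mathbb E\gamma_s^N=\gamma_s$ and $\gamma_s(f_s)=\gamma_t(z)$, we get

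$$N\operatorname{Var}(\gamma^N_t(z))\le\gamma_t(z)+2(3+c)\int_0^t\min\{\gamma_t(z),\gamma_s(1-f_s)\}\,ds.$$

For $z=o$ and $s\ge1$ we have $f_s=\mathbf 1_o$, so $\gamma_s(1-f_s)\le2^{-k}+e^{-3s}$. Since $\Lambda_k\le C2^k$, the right side is then bounded by a constant.

For the other states we bound it by $C(1+t)\gamma_t(z)$. We have $\gamma_t(\dagger)\le e^{-3t}$. Before the rounds, $\gamma_t$ charges at most one word, with mass at most $2^{-k}$. During the $r$-th round it charges at most $2^r$ words. Their total mass is at most $2^{-k}e^{-r}$, because $V\le-1$ on words from the pause onwards. In all cases the Cauchy–Schwarz inequality gives

$$\sum_{z\text{ word}}\sqrt{\gamma_t(z)}\le2^{-k/2}.$$

By Minkowski's inequality,

$$\big(\mathbb E\|\gamma^N_t-\gamma_t\|_{\rm tv}^2\big)^{1/2}\le\frac C{\sqrt N}\Big(1+\sqrt{(1+t)e^{-3t}}+\sqrt{(1+t)2^{-k}}\Big)\le\frac C{\sqrt N}.$$

This bound extends to $t=\Lambda_k$, since the verdict is a deterministic map and so contracts total variation.

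Now $\|\eta^N_t-\Phi_t(x)\|_{\rm tv}\le2\|\gamma_t^N-\gamma_t\|_{\rm tv}/\gamma_t(1)$, which with (8) gives the mean square estimate. Finally, $\mathbb E\gamma_t^N=\gamma_t$ implies

$$\mathbb E\eta^N_t-\Phi_t(x)=\mathbb E\Big[\Big(1-\frac{\gamma_t^N(1)}{\gamma_t(1)}\Big)\big(\eta^N_t-\Phi_t(x)\big)\Big],$$

and the Cauchy–Schwarz inequality gives the estimate of the bias. ∎

At scales too small for Lemma 4.3, the words do not have time to take over.

**Lemma 4.5** *Let $2^k\le2\sqrt N$. With probability at least $1-Ce^{-\kappa\sqrt N}$, the proportion $y_t$ of particles outside $o$ stays below $3/4$ during the episode, and is at most $1/2$ at its end.*

**Proof:** By Hoeffding's inequality, the jumps at time $1$ increase $y$ by at most $1/8+1/100$, except with probability $e^{-\kappa N}$. The verdict can only decrease $y$.

All other changes come from selections. Their drift is $(1-y_t)\eta_t^N(V_t)$, which is nonpositive and equals $-3y_t(1-y_t)$ during the pause. The associated martingale has jumps bounded by $b=1/N$ and predictable bracket bounded by $v=(3+c)\Lambda_k/N\le C/\sqrt N$. The absolute value of such a martingale reaches $\delta$ with probability at most $2\exp(-\delta^2/(2v+2b\delta))$, see [10, Lemma 2.1]. We take $\delta=1/100$.

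Outside these exceptional events, $y_t\le1/2+1/8+2/100<3/4$. The proportion cannot remain in $[1/4,3/4]$ throughout the pause, since its drift would then be at most $-9/16$ for at least $27$ time units. Once it is below $1/4$, it stays below $1/4+2/100$. ∎

### 4.4 Proof of Theorem 4.1

**The stable set is $F_\sigma$.** For $c<c'$, the system with shift $c'$ is obtained from the system with shift $c$ by adding selections at total rate $(c'-c)N$. By [6, Proposition 2.9], their laws on $[0,T]$ differ by at most $2(c'-c)NT$ in total variation. The left side of (2) is thus continuous in $c$. So the shifts that are stable with a given integer constant $K$ form a closed set, and we take the union over $K$.

We turn to the model of Section 4.1. Let $x_j$ and $d_j$ be the masses given to $\dagger$, at the end of the $j$-th episode, by the particle system and by the exact flow. Both start from $0$.

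**The exact flow.** If episode $j$ has scale $k$, then $d_j=\phi_k(d_{j-1})\le2^{1-k}$ by (9) and induction. By (8), $\eta_t(o)\ge(1-d_{j-1})(1-2^{-k})$ during this episode. Hence $\eta_t(o)\to1$.

**Proof of (i).** Let $c\in F$. It is enough to treat large $N$, since finitely many values of $N$ are absorbed in $K$. Let $k_N$ be the least $k$ with $4^k\ge N$. Then $2^{k_N}<2\sqrt N$, and by Lemma 4.2 all scales $k\ge k_N$ are accepting. We first claim that

$$\mathbb P[x_j>1/2\text{ for some }j]\le C/N.\tag{10}$$

Apply Lemma 4.5 successively to the $O(\sqrt N\log N)$ episodes up to and including the first one of scale $k_N$. Outside the exceptional events, $x_j\le1/2$ for all of them, and $o$ is never lost. During the pause of the last of these episodes, all states other than $o$ have potential $0$. By Lemma 2.2, that episode ends with all the particles at $o$, except with an additional probability $e^{-\kappa k_N^2}$.

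By Lemma 4.3, each later episode that starts with all the particles at $o$ ends in the same way, except with probability $e^{-\kappa k^2}$. The probability in (10) is therefore at most

$$C\sqrt N\log N\;e^{-\kappa\sqrt N}+\sum_{k\ge k_N}k2^ke^{-\kappa k^2}=O(1/N).$$

Next put $e_j=(\mathbb E(x_j-d_j)^2)^{1/2}$, $b_j=|\mathbb Ex_j-d_j|$ and $\Delta_t=\eta^N_t-\eta_t$. Let $t$ belong to episode $j$, at distance $s$ from its beginning. On $\{x_{j-1}\le1/2\}$, write

$$\Delta_t=\big(\eta^N_t-\Phi_s(x_{j-1})\big)+\big(\Phi_s(x_{j-1})-\Phi_s(d_{j-1})\big).$$

We control the first term by Lemma 4.4, the second by Taylor's formula, and the complementary event by (10). This gives

$$\mathbb E\|\Delta_t\|_{\rm tv}^2\le C\big(e_{j-1}^2+N^{-1}\big),\qquad\|\mathbb E\Delta_t\|_{\rm tv}\le C\big(b_{j-1}+e_{j-1}^2+N^{-1}\big).$$

At the end of the episode, the same decomposition and (9) give

$$e_j\le\tfrac12e_{j-1}+CN^{-1/2},\qquad b_j\le\tfrac12b_{j-1}+C\big(e_{j-1}^2+N^{-1}\big).$$

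As $e_0=b_0=0$, we conclude that

$$\sup_{t\ge0}\Big(\mathbb E\|\Delta_t\|_{\rm tv}^2+\|\mathbb E\Delta_t\|_{\rm tv}\Big)\le\frac CN.\tag{11}$$

Finally, telescope the difference of tensor products in (2) twice. We obtain $n$ terms with one factor $\Delta_{t_i}$, whose other factors are deterministic probabilities. We also obtain $n(n-1)/2$ terms with two factors $\Delta_{t_i},\Delta_{t_j}$, whose other factors are probabilities. By (11), the left side of (2) is at most

$$\sum_i\|\mathbb E\Delta_{t_i}\|_{\rm tv}+\sum_{i<j}\mathbb E\big[\|\Delta_{t_i}\|_{\rm tv}\|\Delta_{t_j}\|_{\rm tv}\big]\le C\frac{n^2}N.$$

**Proof of (ii) and (iii).** Let $N$ be large, and let $k$ be a rejecting scale with $2^k\ge N\log N$. We claim that

$$\mathbb P[\text{all the particles are at }\dagger\text{ after the last episode of scale }k]\ge1-2e^{-k/3}.\tag{12}$$

Consider an episode of scale $k$ that starts with all the particles at $o$. Let $m_s$ be the number of words after $s$ time units of the neutral phase. It is the chain of Section 2.3 with $\alpha=\beta=3+c$. Both $m_s$ and $m_s(N-m_s)e^{2(3+c)s/N}$ are martingales, and $\mathbb Em_0=N2^{-k}$. At $s=2^k$ we therefore have

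$$N\,\mathbb P[m_s=N]\ge\mathbb Em_s-\mathbb E[m_s(N-m_s)]\ge N2^{-k}\big(1-Ne^{-6\cdot2^k/N}\big).$$

So the words take over during the neutral phase with probability at least $2^{-k-1}$.

Now follow the episodes of scale $k$ from an arbitrary configuration in $\{o,\dagger\}^N$. We have $2^k\ge k^3$. By Lemma 2.2, except with probability $e^{-\kappa k^2}$, the first neutral phase ends with all the particles at $\dagger$ or with none. The first of these situations is permanent.

In the second, we apply Lemma 4.3 to each episode in turn. Outside events of total probability at most $k2^ke^{-\kappa k^2}$, every episode ends with all the particles at $o$ or all at $\dagger$, and it ends at $\dagger$ whenever the words have taken over. The probability that the last $k2^k-1$ episodes all start at $o$ and see no takeover is at most

$$(1-2^{-k-1})^{k2^k-1}\le e^{-k/3}.$$

Since $(k2^k+1)e^{-\kappa k^2}\le e^{-k/3}$ for large $k$, this proves (12).

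If $c\notin F$, we fix a large $N$ and let $k\to\infty$ along the rejecting scales provided by Lemma 4.2. This gives (ii).

If $c\notin\overline F$, the least $k$ with $2^k\ge N\log N$ is rejecting for large $N$. It satisfies $e^{-k/3}\le N^{-1/3}$, and its last episode ends at time

$$\sum_{k'\le k}k'2^{k'}\Lambda_{k'}\le Ck4^k\le CN^2\log^3N.$$

This gives (iii). ∎

**Remarks 4.6:**

a) Suppose that $F$ contains a positive number. By (5) and Lemma 3.2, the asymptotic variance is then bounded in time for every shift, stable or not, and it is nondecreasing in $c$. So a time-uniform bound on the asymptotic variance does not imply time-uniform convergence, and minimizing this variance can select the only shift that fails.

b) Adding time to the state makes the example time-homogeneous on $\mathbb R_+\times E$, with the same conclusions. It is not irreducible, and we do not know which stable sets can occur for irreducible homogeneous chains.

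c) For bounded potentials with a positive stable shift, Theorem 3.1 excludes failure at times $o(N^{2/3})$, while Theorem 4.1 produces it by time $O(N^2\log^3N)$. The earliest possible failure time is thus polynomial in $N$. We have not determined its exponent.

## References

[1] L. Angeli, S. Grosskinsky and A. M. Johansen. Limit theorems for cloning algorithms. *Stochastic Processes and their Applications*, 138, 2021.

[2] B. Cloez and J. Corujo. Uniform in time propagation of chaos for a Moran model. *Stochastic Processes and their Applications*, 154, 2022.

[3] T. M. Cover. On determining the irrationality of the mean of a random variable. *The Annals of Statistics*, 1, 1973.

[4] P. Del Moral and A. Guionnet. On the stability of interacting processes with applications to filtering and genetic algorithms. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 37, 2001.

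[5] P. Del Moral and L. Miclo. A Moran particle system approximation of Feynman–Kac formulae. *Stochastic Processes and their Applications*, 86, 2000.

[6] P. Del Moral and L. Miclo. About the strong propagation of chaos for interacting particle approximations of Feynman–Kac formulae. Preprint, CNRS and Université Toulouse III.

[7] A. Dembo and Y. Peres. A topological criterion for hypothesis testing. *The Annals of Statistics*, 22, 1994.

[8] J. Koskela, P. A. Jenkins, A. M. Johansen and D. Spanò. Genealogical processes of sequential Monte Carlo methods and other non-neutral population models under rapid mutation. arXiv:2406.16465.

[9] M. Rousset. On the control of an interacting particle estimation of Schrödinger ground states. *SIAM Journal on Mathematical Analysis*, 38, 2006.

[10] S. van de Geer. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *The Annals of Statistics*, 23, 1995.

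[11] *A Lyapunov approach to uniform-in-time estimates for Feynman–Kac particle models.* Preprint, arXiv:2612.36283, 2026.
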